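# A lower bound for gradient-regularized Newton methods on the merit function of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otemissov and Abdikarimova solve a linear program by minimizing a convex merit function $f_q$ that penalizes negative entries by their $q$th power, $q>2$. For $q=3$ they prove that a regularized Newton method needs $O(\epsilon^{-3/2})$ iterations. We show that a wide class of tunings cannot lower this exponent. Let the regularization parameter be any positive continuous function of the current gradient norm. Let the step length be 1, or come from Armijo backtracking or exact minimization over $[0,1]$. For every small $\epsilon$ we construct a linear program and a starting point, with initial level set of diameter $O(1)$, on which the method needs $\Omega(\epsilon^{-q/(q-1)})$ iterations. The program depends on $\epsilon$ and on the method, and has $O(\epsilon^{-q/(q-1)})$ variables. The bound is sharp for $2<q\le3$. It follows that none of these methods has a dimension-free rate better than $k^{-2}$ on convex functions with Lipschitz Hessian.

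## 1 Introduction

We consider the primal-dual pair

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ and $m<n$. Fix $q>2$ and put

$$\psi(r)=\frac{\max\{r,0\}^q}{q(q-1)},\qquad\Psi(x)=\sum_j\psi(-x_j).$$

The optimal solutions $z=(x,\lambda,s)$ are the zeros of the merit function of Otemissov and Abdikarimova [1],

$$f_q(z)=\tfrac12(c^Tx-b^T\lambda)^2+\tfrac12\|Ax-b\|^2+\tfrac12\|A^T\lambda+s-c\|^2+\Psi(x)+\Psi(s).$$

Their Algorithm 1 minimizes it by the Levenberg–Marquardt iteration

$$z^{k+1}=z^k+\alpha^kd^k,\qquad d^k=-\big(\nabla^2f_q(z^k)+\mu^kI\big)^{-1}\nabla f_q(z^k).\tag{LM}$$

They prove an $O(\epsilon^{-3/2})$ bound for $q=3$, $\mu^k=\sqrt{\|\nabla f_3(z^k)\|/2}$ and $\alpha^k=1$. In their experiments, a variant with $q=2.1$, a tiny constant $\mu^k$ and Armijo backtracking is much faster. We ask whether weaker regularization and a line search can also improve the worst-case bound.

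**Historical overview.** Regularization by a power of the gradient norm was studied by Polyak [2] and by Ueda and Yamashita [3]. For convex functions with Lipschitz Hessian, Mishchenko [4] and Doikov and Nesterov [5] showed that the square root gives the rate $O(k^{-2})$. Other powers suit other smoothness classes [6].

The lower bound for general second-order methods on this class is $\Omega(k^{-7/2})$ [7], and acceleration essentially attains it [8]. Wu, Wang and Hu [9] showed with one-dimensional examples that the exponent 2 is sharp for the square-root rule with unit steps. These lower bounds leave room for another rule, or a line search, to beat $k^{-2}$. They also do not concern linear programs.

We prescribe the iterates first and then fit a problem to them, as Cartis, Gould and Toint [10] do for nonconvex functions. Recovering vectors from a prescribed Gram matrix is familiar from performance estimation [11].

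### 1.1 Regularization and step rules

We study (LM) with

$$\mu^k=\varphi(\|\nabla f_q(z^k)\|),\qquad\varphi:(0,\infty)\to(0,\infty)\text{ continuous},\tag{1.1}$$

and one of three step rules.

- **(U)** $\alpha^k=1$.
- **(A)** $\alpha^k$ is the first $\alpha$ among $1,\beta,\beta^2,\dots$ such that $f_q(z^k+\alpha d^k)\le f_q(z^k)+\eta\alpha\nabla f_q(z^k)^Td^k$. Here $\beta\in(0,1)$ and $\eta\in(0,\frac12)$.
- **(E)** $\alpha^k$ minimizes $f_q(z^k+\alpha d^k)$ over $[0,1]$.

Under (U) and (E) we set $\beta=\frac12$ for use in the proofs.

### 1.2 Our contributions

Theorem 4.1 shows that each of these methods needs $\Omega(\epsilon^{-q/(q-1)})$ iterations on some linear program whose initial level set has diameter $O(1)$.

**Strengths.**

1. The constants do not depend on $\varphi$, so $\varphi$ may be tuned to $\epsilon$.
2. The bound is sharp for $2<q\le3$. The best exponent in this class of methods is therefore $3/2$ for $q=3$, and $21/11$ for the value $q=2.1$ used in [1].
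3. No fixed $q$ brings the exponent of these methods down to 1.

**Weaknesses.**

1. The instances are feasibility problems ($c=0$) that depend on $\epsilon$ and on the method. Their dimension may grow with $1/\epsilon$, and we do not bound the entries of $A$ and $b$. The upper bound in [1] involves neither quantity.
2. We do not cover rules with memory or randomness, other step rules, or the homotopy heuristic of [1].

### 1.3 Outline

Section 2 reduces (LM) to an iteration on an affine subspace and gives a two-variable block that is slow when $\mu^k$ is large or $\alpha^k$ is small. The main difficulty is to force short steps when $\mu^k$ is small. We do so by sending a fresh coordinate across zero at every iteration. Section 3 builds the travelling wave that drives these coordinates. Section 4 tunes their overshoots so that the gradient norm stays constant, which means that only one value of $\varphi$ matters.

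### 1.4 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $x_\pm$ for the positive and negative parts of $x$. For a sequence $X$ on $\mathbb Z$, put $\Delta X(t)=X(t+1)-X(t)$ and $\mathrm{TV}(X)=\sum_t|\Delta X(t)|$. Unless stated otherwise, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $q$ and $\beta$.

**Definition 1.1.** As in [1], $z$ is an *$\epsilon$-solution* if $|c^Tx-b^T\lambda|$, $\|Ax-b\|$, $\|A^T\lambda+s-c\|$, $\|x_-\|_\infty$ and $\|s_-\|_\infty$ are all at most $\epsilon$. The *initial level set* is $\{z:f_q(z)\le f_q(z^0)\}$.

## 2 The merit function with heavy equality constraints

### 2.1 The limiting iteration

Let $\mathcal L=\{x:A_0x=b_0\}$, where $A_0$ has orthonormal rows, and let $V=\ker A_0$. For $\kappa\ge1$, let $\mathrm{LP}_\kappa$ be the program with $A=\sqrt\kappa A_0$, $b=\sqrt\kappa b_0$ and $c=0$. Its merit function separates in $x$ and $(\lambda,s)$. If $(\lambda,s)$ starts at zero, it stays there, and (LM) acts on $\frac\kappa2\operatorname{dist}(x,\mathcal L)^2+\Psi(x)$.

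We define the *ideal iteration* on pairs $(\xi^k,h^k)\in\mathcal L\times V^\perp$. Given $\mu^k>0$, let $d^k$ be the unique vector in $V$ such that

$$\pi^k-\mu^kd^k\in V^\perp,\qquad\text{where }\ \pi^k=-\nabla\Psi(\xi^k)-\nabla^2\Psi(\xi^k)d^k.\tag{2.1}$$

Given $\alpha^k\in(0,1]$, put

$$\xi^{k+1}=\xi^k+\alpha^kd^k,\qquad h^{k+1}=(1-\alpha^k)h^k+\alpha^k(\pi^k-\mu^kd^k).\tag{2.2}$$

We call $\pi^k$ the *force* and $g^k=h^k+\nabla\Psi(\xi^k)$ the *gradient*. If $\mathcal L$ is a product of blocks, the iteration acts on each block separately, with common $\mu^k$ and $\alpha^k$.

An ideal run *obeys the rules* if $\mu^k=\varphi(\|g^k\|)$ and the step rule, applied to $\Psi$, returns $\alpha^k$ without ties. Under (A) this means that no test performed holds with equality. Under (E) it means that the minimizer is unique.

**Lemma 2.1.** *Suppose that an ideal run of $K$ steps obeys the rules. Start (LM) on $\mathrm{LP}_\kappa$ at $z^0=(\xi^0+h^0/\kappa,0,0)$. As $\kappa\to\infty$, for every $k\le K$,*

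$$x^k\to\xi^k,\qquad f_q(z^k)\to\Psi(\xi^k),\qquad\|\nabla f_q(z^k)\|\to\|g^k\|.$$

*Proof.* Put $t=1/\kappa$ and write $x=\xi+th$ with $(\xi,h)\in\mathcal L\times V^\perp$. The merit function equals $\frac t2\|h\|^2+\Psi(x)$ and its gradient is $h+\nabla\Psi(x)$. Write the search direction as $d+t(v-h)$ with $(d,v)\in V\times V^\perp$. The Newton system becomes

$$v+(\nabla^2\Psi(x)+\mu I)\big(d+t(v-h)\big)=-\nabla\Psi(x),$$

and a step of length $\alpha$ leads to $(\xi+\alpha d,\ (1-\alpha)h+\alpha v)$.

At $t=0$ these are (2.1) and (2.2). The system is then nonsingular, since taking the inner product of $v+(\nabla^2\Psi+\mu I)d=0$ with $d$ gives $d=0$. Hence $\mu$, $d$, $v$, the directional derivative and the merit values along the search segment are continuous in $(\xi,h,t)$ at $(\xi^k,h^k,0)$. There are no ties, so the step length is continuous there too. Induction on $k$ finishes the proof. ∎

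**Lemma 2.2.** *Let $\epsilon\le1$, $K\le\epsilon^{-q/(q-1)}$, $n\lesssim K$ and $f_q(z^0)\lesssim\epsilon^q$. Suppose that*

1. *some $\xi^*\in\mathcal L$ has all entries at least $\epsilon$ and $\|\xi^*\|\lesssim\epsilon\sqrt K$;*
2. *every $\xi\in\mathcal L$ satisfies $\|\xi\|\lesssim1+\|\xi_-\|_\infty/\epsilon$.*

*Then $\mathrm{LP}_\kappa$ has an optimal solution, and its initial level set has diameter $O(1)$.*

*Proof.* The point $(\xi^*,0,0)$ is optimal. Let $(x,\lambda,s)$ lie in the level set. Both $\operatorname{dist}(x,\mathcal L)$ and $\|x_-\|_\infty$ are $O(\epsilon)$, so $\|x\|\lesssim1$ by condition 2.

Put $q'=q/(q-1)$. We have $\epsilon\sqrt K\le1$ and $\|\xi^*\|_{q'}\le n^{1/q'-1/2}\|\xi^*\|\lesssim\epsilon K^{1/q'}\le1$. The quantities $\|A^T\lambda+s\|$, $|b^T\lambda|$ and $\|s_-\|_q$ are all $O(\epsilon)$. By Hölder's inequality,

$$\epsilon\|s_+\|_1\le\langle\xi^*,s_+\rangle=\langle\xi^*,A^T\lambda+s\rangle-b^T\lambda+\langle\xi^*,s_-\rangle\lesssim\epsilon.$$

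Also $\|s_-\|\lesssim\epsilon\sqrt n\lesssim1$. Thus $\|s\|\lesssim1$ and $\|\lambda\|\le\|A^T\lambda\|\lesssim1$. ∎

### 2.2 A slow block

For $\epsilon\le\theta\le1$, the *slow block of slope $\theta$* is the line $\xi_1+\theta\xi_2=\epsilon(1+\theta)$. It satisfies both conditions of Lemma 2.2 with $\xi^*=(\epsilon,\epsilon)$.

Write $R_k=-\xi_1^k$. Start at $R_0=8\epsilon$, and choose $h^0$ so that $g^0$ is parallel to the line. By (2.1),

$$\sigma_k:=R_k-R_{k+1}=\frac{\alpha^k\psi'(R_k)}{\psi''(R_k)+\mu^k(1+\theta^{-2})}<\frac{\alpha^kR_k}{q-1}.\tag{2.3}$$

In particular, $\xi_1<0<\xi_2$ on every search segment.

**Lemma 2.3.** *There are $c_1,C_1>0$, depending only on $q$, with the following property. Let $K\ge\max\{2,1/\epsilon\}$, $k_0\le K$ and $\omega\ge\theta^2(8\epsilon)^{q-2}$. Suppose that $K\alpha^k\le1+\mu^k/\omega$ for $k<k_0$. Then $\sigma_k\le R_k/K$ for $k<k_0$, and for $k\le k_0$,*

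$$2\epsilon\le R_k\le8\epsilon,\qquad c_1\theta\epsilon^{q-1}\le\|g^k\|\le C_1\theta\epsilon^{q-1}.$$

*Proof.* By (2.3), $\sigma_k/R_k\le\alpha^k/(1+\mu^k/\omega)\le1/K$. Hence $R_k\ge8\epsilon(1-1/K)^K\ge2\epsilon$.

The component of $g^k$ along the line has length $\psi'(R_k)\theta/\sqrt{1+\theta^2}$, which gives the lower bound. For the upper bound, (2.2) yields

$$g^{k+1}=(1-\alpha^k)g^k-\alpha^k\mu^kd^k+e^k,\qquad\|e^k\|=|\psi'(R_k)-\psi'(R_{k+1})-\psi''(R_k)\sigma_k|.\tag{2.4}$$

Here $\mu^k\|d^k\|\le\theta\psi'(R_k)$ and $\|e^k\|\lesssim\epsilon^{q-3}\sigma_k^2\lesssim\alpha^k\epsilon^{q-1}/K\le\alpha^k\theta\epsilon^{q-1}$. So $g^{k+1}$ is a convex combination of $g^k$ and a vector of norm $O(\theta\epsilon^{q-1})$. ∎

## 3 A travelling wave

Fix $\alpha\in(0,1]$ and put $N=\lceil1/\alpha\rceil$ and $\chi=1-\alpha/(q-1)$. If a coordinate takes the values $X(t)$ under steps of length $\alpha$, its force is

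$$L(t)=\psi'(-X(t))-\psi''(-X(t))\,\Delta X(t)/\alpha.\tag{3.1}$$

The force vanishes when $X(t)\ge0$. When $X=-r$ and $r(t)>0$, equation (3.1) reads

$$r(t+1)=\chi r(t)+\alpha L(t)r(t)^{2-q}.\tag{3.2}$$

So a negative coordinate that shrinks by the factor $\chi$ also has zero force.

The next lemma will give a trajectory whose force at each step is orthogonal to every other step.

**Lemma 3.1.** *There are sequences $X_1,X_2,X_3$ on $\mathbb Z$, with forces $L_1,L_2,L_3$, such that the following hold with constants depending only on $q$.*

**(a)** *$X_i(t)\ge0$ for $t<0$. The forces vanish outside $0\le t<N$, and in this range $L_1\asymp-L_2\asymp-L_3\asymp1$.*

**(b)** *$\sup|X_i|\lesssim1$, $\mathrm{TV}(X_i)\lesssim1$ and $\sum_tX_i(t)_-\lesssim1/\alpha$.*

**(c)** *The correlation $P(\ell)=\sum_i\sum_tL_i(t)X_i(t+\ell)$ equals $P(0)$ for all $\ell\le0$ and $P(0)+p_0$ for all $\ell\ge1$, where $p_0\gtrsim1$.*

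*Proof.* We first choose the negative parts $r_i$ so that the correlation is monotone on each side of zero. We then flatten it by adding positive parts.

*The negative parts.* Since $1\le N\alpha\le2$, Bernoulli's inequality gives $\chi^N\ge\big(\frac{q-2}{q-1}\big)^2$. Put $r_i(t)=0$ for $t<0$.

Let $r_1(0)=1$. Let $r_1(t+1)/r_1(t)$ equal $(1+\chi)/2$ for $0\le t<N$ and $\chi$ for $t\ge N$. Then $L_1(t)=\frac12\psi'(r_1(t))\asymp1$ for $0\le t<N$, and $L_1$ vanishes elsewhere.

Let $\nu=2^{-1/N}$ and let $\zeta>0$ be a small constant. For $0\le t<N$ prescribe

$$L_2(t)=-\zeta^{q-1}\nu^{N-1-t},\qquad L_3(t)=-\zeta^{q-1}\nu^t.$$

For $i=2,3$, put $r_i(t)=0$ for $t\ge N$ and solve (3.2) backwards for $t=N-1,\dots,0$. Its right side increases from $-\infty$ to $\infty$ as $r(t)$ ranges over $(0,\infty)$. So there is a unique positive solution, and $r_i(t)>r_i(t+1)$. If $r_i(t)\ge\zeta$, then $\chi r_i(t)\le r_i(t+1)+\alpha\zeta$. Hence $r_i(0)\le(1+N\alpha)\zeta/\chi^N\lesssim\zeta$.

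*Monotonicity.* Put $P_i(\ell)=-\sum_tL_i(t)r_i(t+\ell)$ and $\bar P=P_1+P_2+P_3$. For $\ell\ge0$,

$$\Delta P_1(\ell)=\sum_{t=0}^{N-1}L_1(t)\big[r_1(t+\ell)-r_1(t+\ell+1)\big]>0.$$

If $\ell<N$, every term is $\gtrsim\alpha$, so the sum is $\gtrsim1$. For $\ell<0$,

$$-\Delta P_1(\ell)=\sum_{t\ge0}r_1(t)\big[L_1(t-\ell-1)-L_1(t-\ell)\big],$$

and every term is nonnegative. If $\ell\ge-N$, the term $t=N+\ell$ is $\gtrsim1$.

For $i=2,3$, the difference $\Delta P_i(\ell)$ vanishes unless $-N\le\ell<N$, and $|\Delta P_i|\le\sup|L_i|\,\mathrm{TV}(r_i)\lesssim\zeta^q$. Fix $\zeta$ small in terms of $q$. Then $\bar P$ is nonincreasing on $\ell\le0$, nondecreasing on $\ell\ge0$, and $p_0:=\Delta\bar P(0)\gtrsim1$. We also have

$$\sup|\bar P|\lesssim N,\qquad\mathrm{TV}(\Delta\bar P)\le\sum_i\mathrm{TV}(L_i)\,\mathrm{TV}(r_i)\lesssim1,\tag{3.3}$$

where the second bound follows by summation by parts.

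*The positive parts.* For $t\ge0$ put $U_2(t)=\bar P(1+t)-\bar P(1)$ and $U_3(t)=\bar P(-t)-\bar P(0)$, and extend both by zero. They are nonnegative and nondecreasing. Define $Z_i(t)=0$ for $t\le0$ and

$$Z_i(t)=\Delta U_i(t-1)+(1-\nu)U_i(t-1)+\tfrac12Z_i(t-N)\qquad(t\ge1).$$

Then $Z_i\ge0$. By (3.3) and $1-\nu\le1/N$,

$$\mathrm{TV}(Z_i)\le2\big(\mathrm{TV}(\Delta U_i)+(1-\nu)\sup U_i\big)\lesssim1.$$

For generating functions in a variable $w$, the recursion says $(1-\nu^Nw^N)\hat Z_i=(1-\nu w)\hat U_i$. Dividing by $1-\nu w$ gives

$$\sum_{j=0}^{N-1}\nu^jZ_i(t-j)=U_i(t).\tag{3.4}$$

Finally, set

$$X_1=-r_1,\qquad X_2(t)=-r_2(t)+\zeta^{1-q}Z_2(t-N),\qquad X_3(t)=-r_3(t)+\zeta^{1-q}Z_3(-t).$$

The added terms are nonnegative and vanish on $0\le t\le N$, so the forces are unchanged. This gives (a) and (b). By (3.4), $P(\ell)=\bar P(\ell)-U_2(\ell-1)-U_3(-\ell)$, which is (c). ∎

## 4 Worst-case complexity of the regularized Newton method

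### 4.1 The lower bound

**Theorem 4.1.** *Fix $q>2$ and one of the step rules (U), (A), (E). There are $c_*,C,\epsilon_0>0$, depending only on $q$ and $\beta$, with the following property. Let $0<\epsilon\le\epsilon_0$ and $K=\lfloor c_*\epsilon^{-q/(q-1)}\rfloor$. For every rule (1.1) there are a linear program with $n\le CK$ and a starting point $z^0$ such that*

1. *the program has an optimal solution, the initial level set has diameter at most $C$, and $\|\nabla f_q(z^0)\|\le1$;*
2. *the iterates of (LM) satisfy $\min_jx_j^k<-\epsilon$ for $k=0,\dots,K$, so none of them is an $\epsilon$-solution.*

*Proof.* We construct an ideal run that obeys the rules, and then apply Lemmas 2.1 and 2.2.

We choose large constants $T,W,\Lambda$ and small constants $c_*,\epsilon_0$, in this order. Put $M=T/c_1\ge1$ and $\omega=(M\epsilon)^2(8\epsilon)^{q-2}$. Note that $K\epsilon\to\infty$ and $K\epsilon^2\to0$ as $\epsilon\to0$.

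**Step 1: strong regularization.** Let $\mathcal I=[T\epsilon^q,C_1M\epsilon^q]$. Suppose first that $1+\varphi/\omega\ge K$ on $\mathcal I$. Use the slow block of slope $M\epsilon$ alone.

All three step rules return 1 without ties. Indeed, $\Psi$ strictly decreases along the full step, and the decrease is at least

$$\psi'(R_k)\sigma_k-\tfrac12\psi''(R_k)\sigma_k^2\ge\tfrac12\psi'(R_k)\sigma_k.$$

By Lemma 2.3 and induction, $\|g^k\|\in\mathcal I$ and $R_k\ge2\epsilon$ for $k\le K$. Lemmas 2.1 and 2.2 prove the theorem in this case.

From now on, assume that $1+\varphi(G_0)/\omega<K$ for some $G_0\in\mathcal I$.

**Step 2: choosing the gradient norm and step length.** Put $\bar\delta=\epsilon$ under (U), and $\bar\delta=\epsilon(KW)^{-1/q}$ under (A) and (E). For small $c_*$ and $\epsilon_0$ we have $T\bar\delta^{q-1}\ge\max\mathcal I$. For $G\ge G_0$ define

$$\delta(G)=\min\{(G/T)^{1/(q-1)},\bar\delta\},\qquad a(G)=\Big(\frac{T\delta(G)^{q-1}}G\Big)^2,\qquad E(G)=Ka(G)-1-\frac{\varphi(G)}\omega.$$

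The function $a$ equals 1 on $[G_0,T\bar\delta^{q-1}]$ and then decreases to zero. Hence the continuous function $E$ is positive at $G_0$ and eventually negative.

Under (A) and (E), let $G$ be a zero of $E$. Under (U), let $G$ be a zero in $[G_0,T\epsilon^{q-1}]$ if one exists. If none does, take $G=T\epsilon^{q-1}$ and call this the *exceptional case*. In every case $E(G)\ge0$.

Put $\mu=\varphi(G)$, $\delta=\delta(G)$ and $\gamma=\delta^{q-1}$. Let $\alpha$ be the largest of $1,\beta,\beta^2,\dots$ not exceeding $a(G)$. Then $\alpha=1$ under (U), and $\alpha<1$ implies $\delta=\bar\delta$. With $T'=\sqrt\alpha\,G/\gamma$, we have

$$\gamma\ge\epsilon^q,\qquad\delta\le\epsilon,\qquad\alpha\ge\beta/K,\qquad\sqrt\beta\,T\le T'\le T,\tag{4.1}$$

$$\mu\le K\omega\alpha/\beta\le(8^{q-2}M^2c_*/\beta)\,\alpha\delta^{q-2}.\tag{4.2}$$

Our run will have $\alpha^k=\alpha$, $\mu^k=\mu$ and $\|g^k\|=G$ throughout.

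Its first block is the slow block of slope $\epsilon$. Outside the exceptional case, Lemma 2.3 gives $R_k\ge2\epsilon$ and

$$\|g^k_{\rm slow}\|\lesssim\gamma,\tag{4.3}$$

with a constant depending only on $q$. In the exceptional case, (4.3) follows from (2.4), because $\alpha=1$, $\gamma=\epsilon^{q-1}$ and $\|e^k\|\le\psi'(R_k)$.

Under (A) and (E), the ratio $K\alpha/(1+\mu/\omega)$ lies in $[\beta,1]$. So (2.3) gives

$$S_k:=\psi'(R_k)\sigma_k\asymp\epsilon^q/K=W\bar\delta^q.\tag{4.4}$$

The constants in (4.4), and in Steps 3 and 5, may depend on $q,\beta,T$ but not on $W,\Lambda,c_*$.

**Step 3: prescribing the trajectory.** Take the sequences of Lemma 3.1 and define $\delta_0>0$ by

$$p_0\delta_0^q=4\Lambda^2\delta^2\mu/\alpha.\tag{4.5}$$

By (4.2), the later choice of $c_*$ ensures

$$\delta_0\le\delta,\qquad2\Lambda\delta\mu\le\alpha\gamma.\tag{4.6}$$

We define vectors $u^0,\dots,u^K$ with two kinds of coordinates.

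- The *wave coordinates* are $\delta_0X_i(k-j)$, for $i=1,2,3$ and $-N<j\le K$.
- For $0\le j<K$, *stopper $j$* equals $J_j-\rho_j$ for $k\le j$, and $-\rho_j\chi^{k-j-1}$ for $k>j$.

Thus stopper $j$ makes a jump of length $J_j$ at step $j$ and lands at depth $\rho_j$. For now the depths are arbitrary numbers with

$$T'\gamma/2\le\psi'(\rho_j)\le2T'\gamma.\tag{4.7}$$

For large $T$ this gives $\delta<\rho_j\lesssim\delta$.

To define $J_k$, let $\tilde F_k(t)$ be the total penalty of the slow block, the wave and the stoppers $j<k$, after moving by $t$ times step $k$. For $t\in[0,1]$, the wave and these stoppers have violations $O(\delta)$. Their step has $\ell_1$ norm $O(\delta)$, by Lemma 3.1(b) and a geometric sum. They therefore contribute $O(\delta^q)$ to $\tilde F_k'(t)$.

Under (A) and (E), we have (4.4) and $\sigma_k\le R_k/K$. For large $W$ and $K$ it follows that

$$-1.1S_k\le\tilde F_k'(t)\le-0.9S_k\qquad(0\le t\le1).\tag{4.8}$$

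If $\alpha=1$, set $J_k=\rho_k$. If $\alpha<1$, set

$$J_k=-\tilde F_k'(1)/\psi'(\rho_k)\asymp W\delta,\tag{4.9}$$

which exceeds $\rho_k$ for large $W$.

Each stopper is nonnegative up to its jump and shrinks by $\chi$ afterwards, so its force is always zero. The wave forces are $\delta_0^{q-1}L_i(k-j)$. Hence the force $\pi^k$ of the trajectory $u$ satisfies $\langle\pi^k,u^l\rangle=\delta_0^qP(l-k)$. By Lemma 3.1(c), for $0\le k,l<K$,

$$\langle\pi^k,u^{l+1}-u^l\rangle=\begin{cases}p_0\delta_0^q,&l=k,\\0,&l\ne k.\end{cases}\tag{4.10}$$

Let $B$ be the matrix with columns $u^{k+1}-u^k$, $0\le k<K$. Its absolute row and column sums are $O(W\delta)$. Fix $\Lambda$ so that they are at most $\Lambda\delta$ whenever $\delta_0\le\delta$ and (4.7) holds.

**Step 4: fitting an affine subspace.** We add positive coordinates that make the steps orthogonal. Both the spectral norm and the maximum absolute row sum of $B^TB$ are at most $\Lambda^2\delta^2$. Put

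$$Y=(2\Lambda^2\delta^2I-B^TB)^{1/2}.$$

Then $Y\succeq\Lambda\delta I$, and the binomial series bounds its absolute row sums by $2\Lambda\delta$. Let $y^k$ be the sum of the first $k$ columns of $Y$. All entries of $u^k$ and $y^k$ are $O(\epsilon)$.

Next we choose a feasible point. By Lemma 3.1(a), there are weights $1\le w_i\lesssim1$ with $\sum_iw_i\sum_tL_i(t)=0$. Let $u^*$ have wave coordinates $\delta_0X_i(-N-j)+\epsilon w_i$ and stopper coordinates $\epsilon$. Its entries lie between $\epsilon$ and $O(\epsilon)$, and

$$\langle\pi^k,u^*-u^0\rangle=\delta_0^q\big(P(-N-k)-P(-k)\big)=0.\tag{4.11}$$

Put $y^*=-Y^{-1}B^T(u^*-u^0)$. Since $N\lesssim K$, we have $\|y^*\|\le\|u^*-u^0\|\lesssim\epsilon\sqrt K$.

Let $o=C'\epsilon\mathbf 1$ and $o'=C'\epsilon\mathbf 1+|y^*|$, where absolute values are taken entrywise. For $k\in\{0,\dots,K,*\}$ define

$$\xi^k=(u^k,\ o-u^k,\ o'+y^k,\ o'-y^k).$$

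For a suitable constant $C'$, all entries in the last three groups are at least $\epsilon$. These groups carry no force. The second block of our instance is the affine hull of $\xi^0,\dots,\xi^K,\xi^*$.

The steps $p^k=\xi^{k+1}-\xi^k$ have Gram matrix $2B^TB+2Y^2=4\Lambda^2\delta^2I$. By the choice of $y^*$, they are orthogonal to $\xi^*-\xi^0$. Equations (4.5), (4.10) and (4.11) now show that $\pi^k-\mu p^k/\alpha$ is orthogonal to every $p^l$ and to $\xi^*-\xi^0$. These vectors span the direction space of the block. So (2.1) holds with $d^k=p^k/\alpha$, and the prescribed trajectory is an ideal run with parameters $(\mu,\alpha)$. We start this block with $h^0=0$.

The third and last block is the point $\{\epsilon\}\subset\mathbb R$. Its gradient is $(1-\alpha)^kh_*$, where we may choose $h_*$ freely.

**Step 5: the step rule returns $\alpha$.** There is nothing to check under (U). Under (A) and (E), let $F_k(t)$ be the value of $\Psi$ on all three blocks after moving by $t$ times step $k$. Then

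$$F_k(t)\ge\tilde F_k(t)+\psi\big(\rho_k+(t-1)J_k\big),$$

with equality on a neighbourhood of $[0,1]$. The slow block makes $F_k$ strictly convex on $[0,1/\alpha]$.

If $\alpha<1$, then $F_k'(1)=0$ by (4.9). If $\alpha=1$, then $F_k'(1)\le-0.9S_k+O(\delta^q)<0$. In both cases $t=1$ is the unique minimizer on $[0,1/\alpha]$, so (E) returns $\alpha$.

For (A), inequality (4.8) gives, for large $W$,

$$F_k(1)-F_k(0)\le-0.9S_k+\psi(\rho_k)\le-0.8S_k<\eta F_k'(0).$$

So $\alpha$ passes the test strictly. If $\alpha<1$, convexity of $\tilde F_k$ gives

$$F_k(1/\beta)-F_k(0)\ge-1.1S_k/\beta+\psi\big((1/\beta-1)J_k\big).$$

The two terms on the right have orders $W\delta^q$ and $W^q\delta^q$, so their sum is positive for large $W$. By convexity, $F_k(t)>F_k(0)$ for all $t\ge1/\beta$. Every earlier trial step is therefore strictly rejected.

**Step 6: the gradient norm equals $G$.** We now choose $h_*$ and the depths $\rho_j$. All constants in this step depend only on $q$.

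Put $\bar\pi^k=\alpha\sum_{l<k}(1-\alpha)^{k-1-l}\pi^l$. By (2.2), the full gradient is

$$g^k=g^k_{\rm slow}+g^k_{\rm wave}+g^k_{\rm stop}-\mu\sum_{l<k}(1-\alpha)^{k-1-l}p^l.\tag{4.12}$$

Here $g^k_{\rm wave}$ is $\bar\pi^k$ plus the wave part of $\nabla\Psi(u^k)$. The vector $g^k_{\rm stop}$ consists of the stopper part of $\nabla\Psi(u^k)$ and the gradient of the third block.

The first three terms of (4.12) have disjoint supports. The norm of the last term is determined by the Gram matrix of the steps, so it does not depend on the depths. By (4.6), it is at most $2\Lambda\delta\mu/\sqrt\alpha\le\sqrt\alpha\,\gamma$. Only the first $k$ columns of $B$ enter its inner product with the other terms. Thus $\|g^k\|$ is a continuous function of $h_*,\rho_0,\dots,\rho_{k-1}$ alone, and we can choose these numbers successively.

By Lemma 3.1 and $\delta_0\le\delta$, the vectors $\pi^k$, $\bar\pi^k$ and $g^k_{\rm wave}$ have $\ell_\infty$ norm $O(\gamma)$ and $\ell_1$ norm $O(\gamma/\alpha)$. Moreover,

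$$\|g^{k+1}_{\rm wave}-g^k_{\rm wave}\|_1\lesssim\alpha\|\pi^k-\bar\pi^k\|_1+\gamma\sum_i\mathrm{TV}(X_i)\lesssim\gamma.$$

It follows that

$$\|g^k_{\rm wave}\|^2\lesssim\gamma^2/\alpha,\qquad\big|\|g^{k+1}_{\rm wave}\|^2-\|g^k_{\rm wave}\|^2\big|\lesssim\gamma^2.\tag{4.13}$$

Together with (4.3) and (4.12), this gives

$$\|g^k\|^2=\|g^k_{\rm stop}\|^2+\|g^k_{\rm wave}\|^2+O\big(\gamma^2+\sqrt\alpha\,\gamma\|g^k_{\rm stop}\|\big).\tag{4.14}$$

For $h_*=0$ we have $\|g^0\|\lesssim\gamma/\sqrt\alpha$, which is less than $G=T'\gamma/\sqrt\alpha$ for large $T$. Choose $h_*$ so that $\|g^0\|=G$.

Suppose that $\|g^k\|=G$. The triangle inequality in (4.12) gives $\sqrt\alpha\|g^k_{\rm stop}\|=(T'+O(1))\gamma$. At step $k$, the vector $g_{\rm stop}$ gains the entry $-\psi'(\rho_k)$. Its other entries are multiplied by $1-\alpha$ or by $\chi^{q-1}$, both of which lie in $[1-\alpha,e^{-\alpha}]$. Their squared norm therefore falls by $\tau_k\alpha\|g^k_{\rm stop}\|^2$ for some $\tau_k\in[\frac12,2]$. By (4.13) and (4.14), uniformly over the range (4.7),

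$$\|g^{k+1}\|^2-G^2=\psi'(\rho_k)^2-\tau_kT'^2\gamma^2+O(T'\gamma^2).$$

For large $T$, this is negative at the lower end of (4.7) and positive at the upper end. Some admissible $\rho_k$ thus gives $\|g^{k+1}\|=G$. By induction, $\varphi(\|g^k\|)=\mu$ for all $k\le K$, and the run obeys the rules.

**Step 7: conclusion.** Outside the exceptional case, the slow block has an entry at most $-2\epsilon$ for every $k\le K$. In the exceptional case it has one for $k=0$, while for $k\ge1$ stopper $k-1$ equals $-\rho_{k-1}<-\delta=-\epsilon$. Also $G\lesssim\epsilon^{q-1}\sqrt K$, so $G<1$ for small $\epsilon$.

It remains to check the hypotheses of Lemma 2.2. We have $n\lesssim K$, and condition 1 holds in each block. The coordinates of the second block come in pairs with fixed sums. On that block $\|\xi\|\lesssim\|\xi^*\|+\sqrt n\|\xi_-\|_\infty$, which gives condition 2.

The initial penalty is $O(\epsilon^q+\delta^q/\alpha)$. This is $O(\epsilon^q)$, because $\alpha=1$ and $\delta\le\epsilon$ under (U), while $\alpha\ge\beta/K$ and $\delta^q\le\epsilon^q/K$ under (A) and (E). Lemmas 2.1 and 2.2 now prove the theorem for $\mathrm{LP}_\kappa$ with $\kappa$ large enough. ∎

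**Corollary 4.2.** *Fix a rule (1.1) and one of (U), (A), (E). For every large $k$ there are a convex function $f$ of $O(k)$ variables with 1-Lipschitz Hessian, and a starting point whose level set has diameter $O(1)$, such that the regularized Newton iterates satisfy $\min_{i\le k}f(z^i)-\min f\gtrsim k^{-2}$.*

*Proof.* Apply Theorem 4.1 with $q=3$ and $\epsilon=(c_*/k)^{2/3}$. The Hessian of $f_3$ is 1-Lipschitz [1], its minimum is zero, and $f_3(z^i)\ge\epsilon^3/6$ for $i\le k$. ∎

### 4.2 Sharpness

The matching upper bound is due to [1] for $q=3$, and follows from the analysis in [4, 5, 6] for $2<q\le3$. We recall that argument to show that its constant involves only quantities bounded in Theorem 4.1.

**Proposition 4.3.** *Let $2<q\le3$ and $\epsilon\le1$. Suppose that the program has an optimal solution, the initial level set has diameter at most $D$, and $\|\nabla f_q(z^0)\|\le1$. With unit steps and $\varphi(t)=(t^{q-2}/(q-1))^{1/(q-1)}$, iteration (LM) finds an $\epsilon$-solution in $O(\epsilon^{-q/(q-1)})$ steps. The constant depends only on $q$ and $D$.*

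*Proof.* Write $F_k=f_q(z^k)$, $G_k=\|\nabla f_q(z^k)\|$ and $\ell_k=\|d^k\|$. Since $\ell_k\le G_k/\mu^k$, we have $\ell_k^{q-2}\le(q-1)\mu^k$. The Hessian is $(q-2)$-Hölder with constant 1, so Taylor's formula gives

$$G_{k+1}\le2\mu^k\ell_k,\qquad F_k-F_{k+1}\ge\tfrac12\mu^k\ell_k^2\ge\tfrac18(G_{k+1}/G_k)^2G_k^{q/(q-1)}.$$

The iterates stay in the initial level set, so $F_k\le DG_k$. Convexity of $t\mapsto t^{-1/(q-1)}$ then gives

$$F_{k+1}^{-1/(q-1)}-F_k^{-1/(q-1)}\gtrsim(G_{k+1}/G_k)^2.$$

Summing over $k<K$ and using the arithmetic–geometric mean inequality, we obtain $F_K^{-1/(q-1)}\gtrsim K(F_K/D)^{2/K}$. Hence either $K\le\log(D/F_K)$ or $K\lesssim F_K^{-1/(q-1)}$. If $z^K$ is not an $\epsilon$-solution, then $F_K\ge\epsilon^q/q^2$, and the claim follows. ∎

## 5 Summary

We have determined the best dimension-free bound for Algorithm 1 of [1] when $2<q\le3$, the regularization is a continuous function of the gradient norm, and the step rule is (U), (A) or (E). It is $\Theta(\epsilon^{-q/(q-1)})$, and the lower bound holds for every $q>2$. Within this class, the rule analysed in [1] is optimal for $q=3$. The speed of backtracking on the random problems tested there does not extend to the worst case.

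## 6 Future work

- **Rules with memory.** Our main construction holds the gradient norm constant. A rule that remembers earlier iterates can notice this and change $\mu^k$, and the proof does not apply to it.
- **Size of the data.** Lemma 2.1 gives no bound on $\kappa$. Instances with polynomially bounded entries would require a quantitative stability estimate or a different construction.
- **The modified merit function.** We use the fact that positive coordinates carry no force. This fails for the homotopy function of [1], which would need a different wave.

## References

1. A. Otemissov and A. Abdikarimova. Solving a linear program via a single unconstrained minimization. arXiv:2505.21232, 2025.
2. R. A. Polyak. Regularized Newton method for unconstrained convex optimization. *Math. Program.* 120, 2009.
3. K. Ueda and N. Yamashita. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization. *Appl. Math. Optim.* 62, 2010.
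4. K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* 33, 2023.
5. N. Doikov and Yu. Nesterov. Gradient regularization of Newton method with Bregman distances. *Math. Program.* 204, 2024.
6. N. Doikov, K. Mishchenko and Yu. Nesterov. Super-universal regularized Newton method. *SIAM J. Optim.* 34, 2024.
7. Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.
8. R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
9. Y. Wu, Y. Wang and Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250, 2026.
10. C. Cartis, N. I. M. Gould and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. *Proceedings of the ICM*, 2018.
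11. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.
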